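# Secure Distributed State Estimation over Analog Erasure Channels against Adversaries that Foresee Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ sensors estimates the state of an LTI system whose disturbances have a known bound. Links drop packets independently with probability $p$, and a fixed, unknown set of nodes is Byzantine. We ask what the adversaries gain by knowing the packet drops in advance. Under a standard redundancy condition, we determine in two regimes the optimal growth exponent of the peak error over $T$ steps, for deterministic algorithms and high-probability guarantees. If the adversaries see $o(\log T)$ steps ahead, the exponent is set by the minimum cut left after deleting one adversarial set. If they see $\log_{1/p}T$ steps ahead, it is set by the minimum cut left after deleting two. When these exponents differ, we find, to leading order, the least look-ahead that forces the second, and we give bounds in between. One algorithm, with growing messages, attains all the upper bounds without knowing $p$, $T$ or the look-ahead. For real, distinct eigenvalues off the unit circle, $f$-local adversaries and strongly $(2f+1)$-robust networks, a local algorithm with $O(N)$ numbers per mode in each packet attains the first exponent.

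## I. Introduction

Suppose that a sensor network tracks an unstable process while some of its nodes lie and its links lose packets. A lie does most harm during a long outage of the links that could expose it. Mitra and Sundaram [1], who formulated this problem, let the adversaries know the changes of topology caused by packet drops. It is natural to ask whether it matters *when* they learn of them.

The mean-square criterion of [1] obscures this question. An adversary can lie blindly, and the exponentially unlikely event that a long outage follows can then dominate the expectation. We therefore study the errors that occur with non-negligible probability during a run of length $T$. For these errors, foresight changes both the growth rate and the tolerable erasure probability.

**Related Work:** Sufficient conditions for resilient estimation are given in [1] for erasure channels, in [2] for static graphs, and in [3] for time-varying graphs. Necessary conditions for static graphs also appear in [2]. Without adversaries, mean-square stability over erasure networks is governed by a minimum cut [4]. Error-free communication in a dynamic graph with $f$ Byzantine nodes requires a dynamic path that survives the deletion of any $2f$ nodes [5]. For centralized estimation over lossless links, [6] eliminates inconsistent sensor subsets, and [7] attains the optimal worst-case time-averaged error. Online and omniscient adversaries have been compared in coding theory [8]. We know of no earlier result on the value of foreseeing erasures in Byzantine estimation.

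We borrow hypothesis elimination from [6], the bounding of the number of misbehaviors from dispute control [9], interval trimming from [10], and the two-copy argument from [11].

**Contributions:** Sections IV and V give an algorithm and a converse for arbitrary system matrices and directed graphs satisfying Assumption 1. They match for sublogarithmic look-ahead, and again from an explicit logarithmic look-ahead onward. In the first regime, lying is no more effective than silence at the level of exponents, uniformly over attacks. We do not determine the exponent between the two regimes in general. Section VI attains the first exponent with local rules and a fixed number of variables, on the strongly robust networks of [1] and for real, distinct eigenvalues off the unit circle.

## II. System and Attack Model

**Notation:** The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. Logarithms have base $1/p$, and $\ell=\log T$. Positive constants $c,C$ may change from line to line, but never depend on time, the look-ahead or the attack.

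**System Model:** The plant and the measurements are
$$x[k+1]=\mathbf Ax[k]+w[k],\qquad y_i[k]=\mathbf C_ix[k]+v_i[k],$$
with $x[k]\in\mathbb R^n$. The norms of $x[0]$, $w[k]$ and $v_i[k]$ are at most a known $\delta>0$. Trajectories obeying these bounds are *admissible*. States and measurements are set to zero at negative times.

A packet sent on link $(j,i)$ at time $k$ is available to $i$ at time $k+1$ if $\xi_{ji}[k]=1$, and is lost otherwise. The variables $\xi_{ji}[k]$, $k\in\mathbb Z$, are independent, and each vanishes with probability $p\in(0,1)$. Packets carry real vectors.

**Adversary Model:** The adversarial set $\mathcal A$ belongs to a known family $\mathcal F$ of proper subsets of $\mathcal V$. An example is the family of *$f$-local* sets, which contain at most $f$ in-neighbors of each node outside them. Nodes outside $\mathcal A$ are *regular*.

A *scenario* fixes $\mathcal A$, the initial state, the disturbance sequences and an attack strategy before the erasures are drawn. Adversaries know the scenario and the algorithm. They may send any packet, or none, on each outgoing link. A strategy has **look-ahead $h$** if the packets it sends at time $k$ depend only on erasures up to time $k+h$.

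**Objective:** Let $e_i[k]=\hat x_i[k]-x[k]$, and define
$$E_T=\max_{i\notin\mathcal A}\max_{0\le k\le T}\|e_i[k]\|,\qquad J_T=\max_{i\notin\mathcal A}\frac1T\sum_{k=0}^{T}\|e_i[k]\|^2 .$$
We let $h=h(T)\in\mathbb Z_{\ge0}\cup\{\infty\}$, with $h/\ell\to\eta\in[0,\infty]$. We write $P^*$ for the supremum of a probability over all scenarios with look-ahead $h(T)$, so the attack may be tailored to the horizon. The *optimal exponent* is the infimum of those $\beta$ for which deterministic algorithms can achieve $P^*(E_T>T^\beta)\to0$.

## III. Preliminaries

A set $U$ of nodes is *blind* to an eigenvalue $\lambda$ if some eigenvector for $\lambda$ is annihilated by every $\mathbf C_s$, $s\in U$. For $D$ disjoint from $U$, let $\partial_DU$ be the set of links entering $U$ from outside $U\cup D$.

**Definition 1 (Residual cuts).** For $|\lambda|\ge1$, let
$$\kappa_1(\lambda)=\min_{B,U}|\partial_BU|,\qquad \kappa_2(\lambda)=\min_{B,B',U}|\partial_{B\cup B'}U|.$$
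Here $B,B'\in\mathcal F$, and $U$ is non-empty, blind to $\lambda$, and disjoint from the deleted sets.

Clearly $\kappa_2\le\kappa_1$. Let $\Omega$ be the set of eigenvalues with $|\lambda|\ge1$ and $\kappa_1(\lambda)<\infty$. We suppose that $\Omega\neq\emptyset$.

**Assumption 1.** $\kappa_2(\lambda)\ge1$ for every $\lambda\in\Omega$.

Redundancy of this kind is needed even without erasures [2]. Our results involve the exponents
$$\beta_1=\max_{\lambda\in\Omega}\frac{\log|\lambda|}{\kappa_1(\lambda)},\qquad \beta_2=\max_{\lambda\in\Omega}\frac{\log|\lambda|}{\kappa_2(\lambda)}.$$

**Example 1.** Three nodes $s_1,s_2,s_3$ measure a scalar plant, and $M\ge2$ nodes without measurements form a clique. Nodes $s_1$ and $s_2$ transmit to the whole clique, while $s_3$ transmits to one of its members. At most one node is adversarial. This is essentially the impossibility example of [1] with one weakly connected sensor added. Here $\kappa_1=M$ and $\kappa_2=1$. For $\lambda=2$, $p=1/2$ and $M=10$, our results give an optimal peak error of $T^{1/10+o(1)}$ without foresight, and $T^{1+o(1)}$ with $\log_2T$ steps of it.

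Fix $\lambda$ with $|\lambda|\ge1$. Let $\mathbf P$ be its spectral projector, let $z[k]=\mathbf Px[k]$, and let $\mathbf O_s$ be the observability matrix of node $s$. The last $n$ measurements of $s$ give $\mathbf O_sx[k-n+1]$ with bounded error. Since $\mathbf P$ is a polynomial in $\mathbf A$, the rows of $\mathbf O_s\mathbf P\mathbf A^{n-1}$ are combinations of those of $\mathbf O_s$. Hence $s$ can compute a vector $u_s[k]$ with
$$\|u_s[k]-\mathbf O_sz[k]\|\le\nu$$
for a known constant $\nu$.

We call $(s,k,u_s[k])$ a *genuine report*. A *candidate* is a sequence $z'=\mathbf Px'$ with $x'$ admissible. It *fits* a report $(s,\tau,u)$ within $b$ if $\|u-\mathbf O_sz'[\tau]\|\le b$. Put $g(t)=(1+t)^n|\lambda|^t$.

**Lemma 1.** There is a constant $C_0$ with the following property. If $S$ is not blind to $\lambda$, and a candidate satisfies $\|\mathbf O_s(z'[\tau]-z[\tau])\|\le b$ for all $s\in S$, then
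$$\|z'[\tau+t]-z[\tau+t]\|\le C_0(b+\delta)g(t)\qquad\text{for all }t\ge0.$$

*Proof.* The common kernel of the $\mathbf O_s$, $s\in S$, within the range of $\mathbf P$ is invariant under $\mathbf A$ and contains no eigenvector. It is therefore zero, and $\|z'[\tau]-z[\tau]\|\le Cb$. Propagate this difference and the subsequent disturbances using $\|\mathbf A^j\mathbf P\|\le C(1+j)^{n-1}|\lambda|^j$. ∎

In particular, each regular node can estimate the modes outside $\Omega$ on its own with bounded error, using zero for the stable ones.

Next, fix $\lambda\in\Omega$, a node $i$, and a set $D\not\ni i$. Let $U^D_0[k]=\{i\}$. Obtain $U^D_{t+1}[k]$ from $U^D_t[k]$ by adding every $j\notin D$ that has a link into $U^D_t[k]$ which is not erased at time $k-t-1$. Thus, data held by $U^D_t[k]$ at time $k-t$ can reach $i$ by time $k$ while avoiding $D$. The *age* $a^D[k]$ is the least $t$ for which $U^D_t[k]$ is not blind to $\lambda$.

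**Lemma 2.** Let $\kappa=\kappa_1$ if $D\in\mathcal F$, or let $\kappa=\kappa_2$ if $D$ is a union of two members of $\mathcal F$. The event $\{a^D[k]\ge t\}$ depends only on erasures at times in $[k-t,k)$, and has probability at most $C(1+t)^Np^{\kappa t}$.

*Proof.* Each step of the construction uses a new time slot. A blind set fails to grow with conditional probability at most $p^\kappa$, and growth occurs at most $N-1$ times. If $a^D[k]\ge t>N$, at least $t-N$ of the first $t-1$ steps are such failures. A union bound gives $\binom{t-1}{N-1}p^{\kappa(t-N)}$. ∎

Finally, let $\theta(k)$ be the least $m>k$ such that every link escapes erasure at least once during $[k,m)$. The map $\theta$ is non-decreasing, and $\mu=E[\theta(0)]<\infty$. Its iterates are denoted by $\theta^R$. By time $\theta^N(k)$, data held at time $k$ can cross any simple path.

**Lemma 3.** Let $h<\infty$. Let $\mathcal K\subseteq\mathbb Z_{\ge0}$ be a random set for which $\{k\in\mathcal K\}$ is determined by the erasures before time $k+h$. If $\mathcal K$ can almost surely be covered by $K$ intervals of the form $[s,\theta^R(s)]$, then
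$$E\big[(|\mathcal K|-K(h+1))^+\big]\le KR\mu .$$

*Proof.* Let $s_1=\min\mathcal K$, and let $s_{j+1}$ be the first element of $\mathcal K$ after $\theta^R(s_j)$. By monotonicity, no interval of the given form contains two of the $s_j$, so there are at most $K$ of them. Each $s_j+h$ is a stopping time from which onward the erasures are independent of the past. Hence $\theta^R(s_j)\le\theta^R(s_j+h)=s_j+h+L_j$, where $L_j$ has mean $R\mu$ given that $s_j$ exists. Summing the interval lengths proves the claim. ∎

## IV. Secure State Estimation by Seniority

Let $\Gamma=\nu+C_0(2\nu+\delta)\max_s\|\mathbf O_s\|$. For each $\lambda\in\Omega$, a regular node $i$ performs the following steps at time $k$.

1. For every $B\in\mathcal F$ with $i\notin B$, it maintains and transmits a list $L^B_i[k]$. The list accumulates the node's own reports and all reports in $B$-lists received from neighbors outside $B$. Malformed reports, and reports dated outside $[0,k]$, are ignored.
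2. It declares that $B$ *survives* if some candidate fits all of $L_i^B[k]$ within $\nu$.
3. It finds the largest $m\in\{-1,\dots,k\}$ for which a single candidate fits, within $\Gamma$, every report in
$$\bigcup_{B\text{ surviving at time }k}L_i^B[m].$$
Lists are empty at time $-1$. The estimate of $z[k]$ is the value of such a candidate at time $k$.

The state estimate is the real part of the sum of the modal estimates. We call this the Seniority-based Secure Estimation (SSE) algorithm.

**Remark 1.** Step 3 uses reports before they are verified, and settles conflicts in favor of those that arrived first. A substantial lie in a list eventually eliminates that list, so the adversaries have boundedly many attempts. They need foresight to aim those attempts at long outages.

## V. Analysis of the SSE Algorithm and Fundamental Limits

With $\eta_\lambda=\min\{\eta,1/\kappa_2(\lambda)\}$, define
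$$\overline\beta(\eta)=\max_{\lambda\in\Omega}\frac{1+(\kappa_1(\lambda)-\kappa_2(\lambda))\eta_\lambda}{\kappa_1(\lambda)}\log|\lambda|,$$
$$\underline\beta(\eta)=\max_{\lambda\in\Omega}\ \max\Big\{\frac1{\kappa_1(\lambda)},\eta_\lambda\Big\}\log|\lambda| .$$

**Theorem 1.** Under Assumption 1, the SSE algorithm provides the following guarantees.

- **(Peak error)** For every $\epsilon>0$, $P^*(E_T>T^{\overline\beta(\eta)+\epsilon})\to0$.
- **(Average error)** If $\overline\beta(\eta)<1/2$, there is a constant $\bar J$ such that $P^*(J_T>\bar J)\to0$.

*Proof.* There are finitely many choices of $\lambda$, $\mathcal A$ and $i\notin\mathcal A$, so we fix them and drop the index $i$. The list $L^{\mathcal A}$ contains only genuine reports, and hence $\mathcal A$ always survives.

Let $d[k]=k-m$, where $m$ is chosen in step 3. The selected candidate fits $L^{\mathcal A}[m]$ within $\Gamma$. This list contains the reports dated $\tau=m-a^{\mathcal A}[m]$ from a non-blind set, unless $\tau<0$, in which case all candidates vanish at $\tau$. In both cases, Lemma 1 gives
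$$\|\hat z[k]-z[k]\|\le C\,g\big(d[k]+a^{\mathcal A}[k-d[k]]\big).\tag{1}$$

*Lifetime of a lie.* Call a report *false* if $z$ does not fit it within $\Gamma$. Let $\sigma_B$ be the first time that $L^B$ contains a false report. Let $\mathcal K_B$ be the set of times $k\ge\sigma_B$ at which $B$ survives. Since lists only grow, $\mathcal K_B$ is empty or is an interval starting at $\sigma_B$. We claim that
$$k\in\mathcal K_B\ \Longrightarrow\ a^{\mathcal A\cup B}[k]>k-\sigma_B.\tag{2}$$

Suppose otherwise, and let $\tau\le\sigma_B$ be the date of the false report. Then $L^B[k]$ contains the genuine reports dated $\tau$ from a non-blind set. By Lemma 1, a candidate fitting $L^B[k]$ within $\nu$ lies within $C_0(2\nu+\delta)$ of $z[\tau]$ at time $\tau$. That candidate also fits the false report within $\nu$, so $z$ fits it within $\Gamma$. This contradiction proves (2).

The nodes having a path to $i$ that avoids $\mathcal A\cup B$ form a set with empty $\partial_{\mathcal A\cup B}$. By Assumption 1, this set is not blind. Therefore (2) implies $\mathcal K_B\subseteq[\sigma_B,\theta^N(\sigma_B)]$.

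If $d[k]\ge1$, the true sequence $z$ fails the test of step 3 at level $m+1$. Thus some surviving $B$ has $\sigma_B\le k-d[k]+1$. For this $B$,
$$k\in\mathcal K_B,\qquad d[k]\le|\mathcal K_B|,\qquad a^{\mathcal A\cup B}[k]\ge d[k].\tag{3}$$

*Two constraints on the lag.* Below, "with high probability" means with probability tending to one uniformly over scenarios. If $\eta<\infty$, then (3), Lemma 3 and Markov's inequality give, with high probability,
$$d[k]\le(\eta+2\epsilon)\ell\qquad\text{for all }k.\tag{4}$$

For fixed integers $d,t\ge0$, the events $\{a^{\mathcal A\cup B}[k]\ge d\}$ and $\{a^{\mathcal A}[k-d]\ge t\}$ involve disjoint time slots. By Lemma 2, their intersection has probability at most
$$C(1+d)^N(1+t)^Np^{\kappa_2d+\kappa_1t}.$$
Sum this over $B$, over $k\le T$, and over all pairs with $\kappa_2d+\kappa_1t>(1+\epsilon)\ell$. The sum is $O(\ell^{2N+2}T^{-\epsilon})$, so with high probability none of these intersections occurs. By (3), we then have
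$$\kappa_2d[k]+\kappa_1a^{\mathcal A}[k-d[k]]\le(1+\epsilon)\ell\qquad\text{for all }k\le T.\tag{5}$$

Together, (4) and (5) give $d[k]\le(\eta_\lambda+2\epsilon)\ell$. Using (5) once more,
$$d[k]+a^{\mathcal A}[k-d[k]]\le\Big(\frac{1+(\kappa_1-\kappa_2)\eta_\lambda}{\kappa_1}+3\epsilon\Big)\ell .$$
Since $\epsilon$ is arbitrary, (1) proves the first assertion.

*Average error.* On the same event, every age $a^{\mathcal A\cup B}[k]$ with $k\le T$ is at most $(1+\epsilon)\ell$. By (2) and (3), only $O(\ell)$ times $k\le T$ have $d[k]\ge1$. They contribute $O(\ell\,T^{2\overline\beta-1+C\epsilon})$ to the average, which vanishes for small $\epsilon$.

The remaining times contribute at most $\frac CT\sum_{k\le T}g(a^{\mathcal A}[k])^2$. The summands form a stationary ergodic sequence that does not depend on the attack strategy. Their mean is finite by Lemma 2, because $\beta_1\le\overline\beta<1/2$ implies $|\lambda|^2p^{\kappa_1}<1$. The ergodic theorem completes the proof. ∎

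**Theorem 2.** Under Assumption 1, for every $\epsilon>0$ and every deterministic algorithm, even one depending on $p$, $T$ and $h$,
$$\liminf_{T\to\infty}P^*\big(E_T\ge T^{\underline\beta(\eta)-\epsilon}\big)\ge\tfrac12 .$$

*Proof.* Fix $\lambda\in\Omega$ and $\epsilon\in(0,1)$. We treat two cases together:

- $B=B'$ and $U$ attain $\kappa_1$, and $t=\lfloor(1-\epsilon)\ell/\kappa_1\rfloor$;
- $\eta>0$, the sets $B,B',U$ attain $\kappa_2$, and $t=\lfloor(1-\epsilon)\eta_\lambda\ell\rfloor$.

Divide time into blocks of length $t$. Let $\sigma$ be the start of the first block throughout which all links of $\partial_{B\cup B'}U$ are erased. Each block qualifies with probability at least $T^{\epsilon-1}$, so $P(\sigma+t\le T)\to1$.

Let $v$ be a unit eigenvector witnessing that $U$ is blind, chosen real if $\lambda$ is real, and let $v_0=\operatorname{Re}v$. Then $\|\mathbf A^jv_0\|\ge c|\lambda|^j$. For non-real $\lambda$, this holds because $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent.

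Take $x[0]=0$, no measurement noise, and $w[k]=\delta\chi_kv_0$, where the $\chi_k$ are independent fair signs. All measurements in $U$ are then zero. Let $\chi'$ be $\chi$ with the sign at time $\sigma$ reversed.

The nodes of $B\cap B'$ are always silent. All other nodes follow the algorithm until time $\sigma$. During the block, consider an auxiliary network with one copy of $U$ and two copies, $+$ and $-$, of every other non-silent node.

- Both copies start from the node's state at time $\sigma$.
- The $+$ copies measure the plant driven by $\chi$, and the $-$ copies measure the plant driven by $\chi'$.
- Each copy hears $U$ and the copies of its own sign.
- The set $U$ hears the $+$ copies of $B'\setminus B$ and the $-$ copies of $B\setminus B'$. Its other incoming links are erased or silent.

All links follow the actual erasures. This network describes two executions. In the first, the signs are $\chi$ and $\mathcal A=B$. The adversaries send their $-$ packets to $U$ and their $+$ packets elsewhere. In the second, the signs are $\chi'$ and $\mathcal A=B'$, and the roles of $+$ and $-$ are exchanged. After the block, the adversaries are silent.

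If $B=B'$, these strategies use no look-ahead. Otherwise, they need only recognize $\sigma$ when it occurs, which is possible because $t\le h$ for large $T$.

A node of $U$ has the same estimate at time $\sigma+t$ in both executions, while the states differ by $\pm2\delta\mathbf A^{t-1}v_0$. One of the two errors is therefore at least $c\delta|\lambda|^t$. Thus one of the two executions has $E_T\ge c\delta|\lambda|^t$ with probability at least $1/2-o(1)$.

Both $\chi$ and $\chi'$ are fair sign sequences independent of the erasures. By averaging, the same bound holds for some fixed sign sequence, which defines a scenario. Maximizing over $\lambda$ and the two cases, with $\epsilon$ arbitrarily small, proves the result. ∎

Let $\eta^*\le1$ be the least value of $1/\kappa_2(\lambda)$ among the eigenvalues attaining $\beta_2$.

**Corollary 1.** Under Assumption 1, the following statements hold.

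1. If $\eta=0$, the optimal exponent is $\beta_1$.
2. If $\eta\ge\eta^*$, the optimal exponent is $\beta_2$.
3. If $\beta_1<\beta_2$ and $\eta<\eta^*$, the optimal exponent is strictly below $\beta_2$.
4. Put $j=1$ in case 1 and $j=2$ in case 2. Then $P^*(J_T>\bar J)\to0$ is achievable for some constant $\bar J$ if $\max_{\lambda\in\Omega}|\lambda|^2p^{\kappa_j(\lambda)}<1$. It is not achievable if this maximum exceeds $1$.

*Proof.* We have $\underline\beta=\overline\beta=\beta_1$ at $\eta=0$, and $\underline\beta=\overline\beta=\beta_2$ for $\eta\ge\eta^*$. In case 3, each eigenvalue attaining $\beta_2$ has $\kappa_1>\kappa_2$ and $\eta_\lambda<1/\kappa_2$, so $\overline\beta<\beta_2$. The last statement follows from the two theorems and $J_T\ge E_T^2/T$. ∎

**Remark 2.** The two-copy attack can be launched blindly at time $0$ and abandoned as soon as a link of the cut delivers. The two resulting mean-square errors at time $k$ sum to at least $c(|\lambda|^2p^{\kappa_2})^k$. In Example 1, with $\lambda=2$, $M=10$ and $h=0$, every algorithm therefore has unbounded mean-square error for $p>1/4$. Yet SSE keeps $J_T$ bounded with high probability for all $p<4^{-1/10}\approx0.87$.

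The proof of Theorem 1 remains valid if adversarial packets are exempt from erasure. In that variant, its bound is attained for every $\eta$ on a star.

**Proposition 1.** Let $M\ge2f+1$ sensors measure a scalar plant with $|\lambda|>1$. Each has one link to a hub without measurements, and there are no other links. Suppose that any $f$ or fewer sensors may be adversarial, and that adversarial packets are never erased. Then the optimal exponent is $\overline\beta(\eta)$ for every $\eta$, with $\kappa_1=M-f$ and $\kappa_2=M-2f$.

*Proof.* Pair the members of two disjoint sets $B,B'$ of $f$ sensors. Whichever set is adversarial, each of its members transmits exactly when its partner's link is not erased. The delivery pattern has the same law in both cases, so we couple the two executions to share it. Put
$$t_1=\lfloor(1-\epsilon)(1-\kappa_2\eta_\lambda)\ell/\kappa_1\rfloor,\qquad t_2=\lfloor(1-\epsilon)\eta_\lambda\ell\rfloor .$$
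Let $\sigma$ start the first block of length $t_1+t_2$ in which nothing arrives for $t_1$ steps, and then nothing arrives from outside $B\cup B'$ for $t_2$ steps. Each block qualifies with probability $p^{\kappa_1t_1+\kappa_2t_2}\ge T^{\epsilon-1}$.

The adversaries send honest contents until time $\sigma+t_1$, when their look-ahead identifies the block. They then act as honest sensors would if the sign $\chi_\sigma$ had been reversed. The hub cannot distinguish $(B,\chi)$ from $(B',\chi')$ at time $\sigma+t_1+t_2$. The argument concludes as in Theorem 2. ∎

## VI. Secure State Estimation with Local Rules and Finite Memory

The SSE algorithm uses growing lists, one for each member of $\mathcal F$. We now remove both features when $\eta=0$.

**Assumption 2.** The eigenvalues of $\mathbf A$ are real, distinct and not of modulus one, and $\mathcal F$ consists of the $f$-local sets. For each $|\lambda|>1$, the graph is strongly $(2f+1)$-robust with respect to the *sources*, the nodes that detect $\lambda$. That is, every non-empty set of non-sources contains a node with at least $2f+1$ in-neighbors outside the set [1].

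Blind sets contain no sources, so this assumption gives $\kappa_2\ge1$ and $\kappa_1\ge f+1$.

Fix $\lambda\in\Omega$ and regard $z[k]$ as a scalar. Since the disturbances are bounded, the limit $\zeta=\lim_k\lambda^{-k}z[k]$ exists. Each regular source $s$ has an estimate $\hat z_s[k]$ with bounded error. Hence there is a known $b>0$ such that
$$|\zeta|\le b,\qquad|\lambda^k\zeta-z[k]|\le b,\qquad|\lambda^k\zeta-\hat z_s[k]|\le b .$$
Put $b_k=b|\lambda|^{-k}$. The nodes exchange upper and lower bounds on $\zeta$. We describe steps 1 and 2 for upper bounds; lower bounds are treated symmetrically, with separate counters.

1. **Audit.** A source sets $\overline\alpha_i[k]$ to the minimum of $b_0$ and all $\lambda^{-m}\hat z_i[m]+b_m$, $0\le m\le k$. A non-source stores the least audit bound received from each in-neighbor, initially $+\infty$. It sets $\overline\alpha_i[k]$ to the minimum of $b_0$ and the $(f+1)$-th smallest stored value.

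2. **Relay.** Node $i$ transmits a counter and a bound $(\gamma_i^q,\overline u_i^q)$ for each level $q=0,\dots,N-1$. The pair at level $0$ is $(0,\overline\alpha_i)$. For $q\ge1$, the node keeps a *record* $(\gamma,u)$ of each in-neighbor's pair at level $q-1$. Records start as $(0,+\infty)$ and are initially *accepted*. Let $Q_q=(2N)^q-1$. A received pair $(\gamma',u')$ is handled as follows.
   - If $\gamma'=\gamma$, then $u$ becomes $\min\{u,u'\}$.
   - If $\gamma'$ is an integer with $\gamma<\gamma'\le Q_{q-1}$, the record is *renewed*: it becomes $(\gamma',u')$ and is accepted.
   - Otherwise, the pair is ignored.

   Next, every accepted record with $u<\underline\alpha_i[k]-b_k$ is *rejected* until its next renewal. The bound $\overline u_i^q[k]$ is the minimum of $\overline\alpha_i[k]$ and the accepted values. The counter $\gamma_i^q[k]$ is the number of renewals and rejections so far at this level.

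3. **Output.** Let $I_i[k]=[\max_q\underline u_i^q[k]-b_k,\ \min_q\overline u_i^q[k]+b_k]$, which may be empty. The node holds an interval $W$, initially $[-b_0,b_0]$. It replaces $W$ by $W\cap I_i[k]$ if this is non-empty. Otherwise, it sets $k_0=k$ and *waits*, leaving $W$ unchanged until $\overline\alpha_i-\underline\alpha_i\le4b_{k_0}$. It then *resets* $W$ to $[\underline\alpha_i,\overline\alpha_i]$ and resumes at the next step. Its estimate of $z[k]$ is always $\lambda^k$ times the midpoint of $W$.

**Remark 3.** A regular relay that has passed on a lie retracts it by raising its counter. The quotas $Q_q$ allow all honest retractions while limiting dishonest ones. A packet holds $2N$ real numbers and $2N$ counters of $O(N\ln N)$ bits per mode. The nodes need neither $p$ nor the topology beyond their in-neighbors and $N$.

**Theorem 3.** Suppose that Assumption 2 holds and $\eta=0$. The above algorithm satisfies $P^*(E_T>T^{\beta_1+\epsilon})\to0$ for every $\epsilon>0$. If $\beta_1<1/2$, it also satisfies $P^*(J_T>\bar J)\to0$ for some constant $\bar J$. In particular, the latter holds when $\rho^2p^{f+1}<1$, where $\rho$ is the spectral radius of $\mathbf A$.

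*Proof.* We argue for upper bounds wherever the two sides are symmetric.

*The audit is correct.* Regular audit bounds are non-increasing. They are at least $\zeta$ by induction on time, since at most $f$ stored values can be smaller.

At any time $k\ge m$, the regular nodes with $\overline\alpha_i>\zeta+2b_m$ are non-sources. If there are any, robustness gives one with $f+1$ regular in-neighbors outside this set. That node leaves the set by time $\theta(k)$. Consequently,
$$\zeta-2b_m\le\underline\alpha_i[k]\le\zeta\le\overline\alpha_i[k]\le\zeta+2b_m\qquad\text{for }k\ge\theta^N(m).\tag{6}$$

*There are boundedly many retractions.* A record kept at level $q$ has at most $Q_{q-1}$ renewals and $Q_{q-1}+1$ rejections. Hence
$$\gamma_i^q\le(N-1)(2Q_{q-1}+1)\le Q_q,$$
and pairs sent by regular nodes are never ignored. Call a renewal or rejection at a regular node, on either side, an *event*. The number of events is at most a constant $K$ depending only on $N$.

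*Misinformation causes an event.* Call time $k$ *dirty* if some regular node holds

- (a) an accepted upper record below $\zeta-b_k$, or an accepted lower record above $\zeta+b_k$; or
- (b) a rejected record of a regular neighbor.

Choose an integer $r$ with $|\lambda|^r\ge3$. We claim that a dirty time $k$ is followed by an event in $(k,\theta^{N+r}(k)]$.

In case (a), let $k'=\theta^{N+r}(k)\ge\theta^N(k+r)$. By (6),
$$\underline\alpha_i[k']-b_{k'}\ge\zeta-3b_{k+r}\ge\zeta-b_k.$$
The record is therefore rejected by time $k'$, unless it is renewed first.

In case (b), the neighbor once sent a value below $\zeta-b_m$, where $m\le k$ is the time of rejection. If its counter has increased since then, the record is renewed by time $\theta(k)$. Otherwise, its bound has not increased, and is still below $\zeta-b_m\le\zeta-b_k$. Since its audit bound is at least $\zeta$, case (a) holds at that neighbor. This proves the claim.

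Cover the dirty times greedily by intervals $[s,\theta^{N+r}(s))$ with $s$ dirty. Each interval accounts for a different event, so at most $K$ intervals are needed.

*Clean times have fresh bounds.* Fix a regular node $i$, and write $a=a^{\mathcal A}$ and $\tau[k]=\max\{0,k-a[k]\}$. Call $k$ *clean* if $[\tau[k],k]$ contains no dirty time. We claim that, at a clean time,
$$\zeta\in I_i[k],\qquad |I_i[k]|\le4b_{\tau[k]},\tag{7}$$
where $|I|$ denotes length. Membership holds because (a) fails. If $a[k]>k$, the initial audit bounds give the length bound.

Otherwise, data from a regular source $s$ at time $\tau[k]$ reach $i$ by time $k$ along a simple regular path. From the arrival of these data until time $k$, the $q$-th node on the path has $\overline u^q\le\overline\alpha_s[\tau[k]]$. This follows by induction on $q$: the node's record of its predecessor is at most the last value received, and is accepted because (b) fails. Together with the symmetric statement, this gives $|I_i[k]|\le2b_{\tau[k]}+2b_k$, proving (7).

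If $m\in[\tau[k],k]$ is dirty, then $k<\theta^N(m+1)$, since otherwise $\tau[k]\ge m+1$. Thus the unclean times are covered by $K$ intervals $[s,\theta^{2N+r}(s)]$.

*Few times are exceptional.* Call a time *exceptional* if it is unclean or belongs to a wait, including the reset. By (6), a wait starting at $k_0$ ends by $\theta^N(k_0)$.

Initially and after each reset, $W$ contains $\zeta$. By (7), no wait can then start until an unclean time has occurred. At most one wait therefore starts in each gap following the $K$ intervals above, and none starts before them. Hence $2K$ intervals of the form $[s,\theta^{3N+r}(s)]$ cover all exceptional times. Let $Z$ be the number of these times. Since $\zeta$ is fixed by the scenario, Lemma 3 applies. As $h=o(\ell)$, it gives $Z\le\epsilon\ell$ with high probability.

*Error bounds.* Let $\Delta[k]=\max_{\omega\in W}|\omega-\zeta|$ at time $k$. This quantity increases only at resets. It is at most $2b_0$ initially, at most $4b_{\tau[k]}$ at non-exceptional times, and at most $4b_{k_0}$ after a reset. Going back to the latest of these situations, we obtain $\Delta[k]\le4b_{\tau[m]}$ for some $m\ge0$ with $k-Z\le m\le k$.

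The modal error is at most $|\lambda|^k\Delta[k]+b$. It is thus at most $5b|\lambda|^{a[k]}$ at non-exceptional times, and at most $5b|\lambda|^{Z+\max_{0\le m\le k}a[m]}$ at all times.

By Lemma 2, $\max_{0\le m\le T}a[m]\le(1+\epsilon)\ell/\kappa_1$ with high probability. This proves the peak bound. The average bound follows as in Theorem 1, by separating the $Z$ exceptional times from the rest. ∎

## VII. Conclusion

Under the stated redundancy condition, adversaries with sublogarithmic foresight force the same peak-error exponent as silent nodes, while logarithmic foresight lets one adversarial set do the damage of two. When these exponents differ, the second is reached at a look-ahead of $(\eta^*+o(1))\log_{1/p}T$. The exact exponent for $0<\eta<\eta^*$ on general networks remains open. The bound $K$ in the proof of Theorem 3 is $N^{O(N)}$, and reducing it would make that guarantee useful on shorter horizons.
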